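\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\PR}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\EE}[1]{\mathbb{E}\left(#1\right)}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\title{A Short Proof that the Morris Counter Preserves Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Morris Counter stores an approximation of a count $n$ in about
$\log\log n$ bits. Bojko, Grining and Klonowski proved that its own
randomness makes it $(-\ln(1-16/n),\,0.00033)$-differentially private.
Their proof is long and partly computer-assisted. We give a self-contained
proof of just over a page. It rests on the fact that a request which leaves
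the counter unchanged can be appended to a run, or deleted from it, without
affecting the output. The same argument lowers $0.00033$ to
$4e^{-16}<5\cdot10^{-7}$ or, alternatively, lowers $16$ to $10$.
\end{abstract}

\section{Introduction}\label{sect:intro}

A probabilistic counter saves memory by ignoring most of the events that it
is asked to count. The choice of the ignored events is random, so one may
hope that the final value also conceals whether any given event took place.
\citet{BGK} confirmed this for the counter of \citet{Morris}. Their main
theorem says that the value released after $n$ events is differentially
private with $\varepsilon=-\ln(1-16/n)$ and $\delta=0.00033$, although no
noise is added.

To prove such a statement one must compare the distributions of the counter
after $n$ and after $n\pm1$ events. The original proof does so through fine
estimates of the individual probabilities, which are given by alternating
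sums. We compare runs of the counter instead, and never compute its
distribution. The only information about it that we need is one exponential
bound on the lower tail.

\subsection{Paper structure and results}

We write DP for differential privacy. Our results are the following.
\begin{itemize}
\item We reprove the main theorem of \citet{BGK} for every $n$ for which
  its $\varepsilon$ is defined, and with a smaller $\delta$
  (Theorem~\ref{thm:main}).
\item The same proof gives $(-\ln(1-2s/n),\,4e^{-2s})$-DP for all integers
  $s\ge5$ and $n>2s$ (Theorem~\ref{thm:general}).
\item In particular, the counter is $(O(\log(n)/n),\,4n^{-2})$-DP. This
  strengthens the other theorem of \citet{BGK} on the Morris Counter
  (Corollary~\ref{cor:asymptotic}).
\end{itemize}

Section~\ref{sect:related} discusses earlier work.
Sections~\ref{sect:model} and~\ref{sect:counter} contain the definitions.
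The results are stated in Section~\ref{sect:results}, applied to a survey in
Section~\ref{sect:practice} and proved in Section~\ref{sect:proofs}.
Section~\ref{sect:conclusion} concludes.

\section{Previous and Related Work}\label{sect:related}

\paragraph{Differential Privacy literature}
The notion originates in \citet{DMNS}, and \citet{DR} give a systematic
account. We work in the central model, where a trusted party runs the counter
and publishes only its final value.

\paragraph{Probabilistic counters}
\citet{Flajolet} found the exact distribution of the Morris Counter.
\citet[Section~2.2]{NY} proved concentration bounds for it from the moment
generating function of the geometric waiting times between increments. Our
Lemma~\ref{lem:tail} is an instance of that standard method.

\paragraph{Probabilistic counters and preserving privacy}
The only earlier proof of Theorem~\ref{thm:main} that we know of is that of
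\citet{BGK}. It confines the counter to a window of nine values and bounds
the ratios of adjacent probabilities there. This takes Flajolet's formula, a
monotonicity lemma for two sequences of probabilities established with
computer algebra, several inductions started from numerical tables, and a
numerical check for $n\le128$. We need none of these steps. We do keep three
elementary ingredients of that paper: the comparison of $n$ with $n+1$ through
an ignored last request, a lower tail bound of exponential form (derived
there from Flajolet's formula), and a union bound over the times of
increments.

The work closest to ours in method is that of \citet{DTT}. They bound the
privacy loss of hash-based, order-invariant sketches by two quantities: the
probability that a new item changes the sketch, and the number of items whose
removal changes it. We use analogues of both. Their theorem does not apply
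directly, because the Morris Counter depends on the order of its random
draws. Moreover, the counter changes about $\log n$ times, so counting all
the changes would give only $\varepsilon=O(\log(n)/n)$. We use the Markov
property in place of order invariance, and we remove the logarithm by
counting changes only in the second half of the run.

\section{Differential Privacy Preliminaries}\label{sect:model}

Let $\NN=\{1,2,\dots\}$. Each individual in a database holds one bit, and
each bit equal to $1$ sends an \emph{increment request} to a counter. The
distribution of the output $M_n\in\NN$ depends only on the number $n$ of
requests. Adding or removing one individual changes $n$ by at most one. As in
\citet{BGK}, the privacy parameters may depend on $n$.

\begin{definition}\label{def:dp}
A counter $M$ is $(\varepsilon,\delta)$-DP at $n$ if
\begin{equation}\label{eq:dp}
\PR{M_n\in S}\le e^{\varepsilon}\,\PR{M_m\in S}+\delta
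\end{equation}
for every $S\subseteq\NN$ and every $m$ with $|n-m|\le1$.
\end{definition}

\section{Morris Counter --- preliminaries}\label{sect:counter}

\begin{definition}\label{def:morris}
The Morris Counter is the Markov chain $(M_t)_{t\ge0}$ that starts at
$M_0=1$, moves from $l$ to $l+1$ with probability $2^{-l}$, and otherwise
stays at $l$.
\end{definition}

From now on $M$ denotes this chain. We call request $t$ \emph{ignored} if
$M_t=M_{t-1}$, and \emph{accepted} otherwise. We put
\[
Y_t=2^{-M_t}.
\]
This is the probability that request $t+1$ is accepted, given the run up to
time $t$.

\section{Formulation of main results}\label{sect:results}

\subsection{Morris Counter Privacy}

Let
\[
L(n)=-\ln\left(1-\frac{16}{n}\right)=\frac{16}{n}+\frac{128}{n^2}+O(n^{-3}),
\]
which is defined for $n\ge17$. The following is Theorem~1 of \citet{BGK},
where it is stated with $\delta<0.00033$.

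\begin{theorem}\label{thm:main}
Let $n\ge17$ and $|n-m|\le1$. For every $S\subseteq\NN$, and in particular
for every single value $S=\{l\}$,
\[
\PR{M_n\in S}\le\left(1-\frac{16}{n}\right)^{-1}\PR{M_m\in S}+\delta,
\qquad\text{where }\delta=4e^{-16}<5\cdot10^{-7}.
\]
Hence $M$ is $(L(n),0.00033)$-DP at $n$.
\end{theorem}

\subsection{General result on Morris Counter privacy}

Theorem~\ref{thm:main} is the case $s=8$ of the next statement, which we
prove in Section~\ref{sect:proofs}.

\begin{theorem}\label{thm:general}
Let $s\ge5$ and $n>2s$ be integers, and let $|n-m|\le1$. For every
$S\subseteq\NN$,
\[
\PR{M_n\in S}\le\left(1-\frac{2s}{n}\right)^{-1}\PR{M_m\in S}+4e^{-2s}.
\]
\end{theorem}

Since $4e^{-10}<0.00019$, the choice $s=5$ replaces $16$ by $10$ at the
original level of $\delta$. This is consistent with the optimality of $16$
in \citet[Observation~2]{BGK}, which concerns only the ratios of
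probabilities on their fixed window.

The original statement ends with the estimate $L(n)\le16/(n-8)$. That
estimate should be reversed, since $L(n)=\int_{n-16}^{n}dx/x>16/(n-8)$ by
convexity. The privacy guarantee drawn from it is nevertheless true.

\begin{corollary}\label{cor:symmetric}
Let $n\ge17$ and $|n-m|\le1$. Then \eqref{eq:dp} holds with
$\varepsilon=16/(n-8)$ and $\delta=0.00019$. It also holds, with the same
parameters, when $M_n$ and $M_m$ are exchanged.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:general} with $s=5$ at $n$ and at $m$. For
$u\in\{n,m\}$ we have
$-\ln(1-10/u)\le10/(u-10)\le10/(n-11)\le16/(n-8)$.
\end{proof}

Taking $s=\lceil\ln n\rceil$ in Theorem~\ref{thm:general} makes both
parameters tend to zero.

\begin{corollary}\label{cor:asymptotic}
At every $n\ge55$ the Morris Counter is $(\varepsilon(n),4n^{-2})$-DP, where
$\varepsilon(n)=-\ln(1-2\lceil\ln n\rceil/n)=O(\log(n)/n)$.
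\end{corollary}

This implies Theorem~2 of \citet{BGK}, which gives
$\varepsilon(n)=O((\log n)^2/n)$ and
$\delta(n)=O\bigl(n^{-(\ln n)^{c-1}}+n^{-1}(\ln n)^{-c}\bigr)$ for each fixed
$c>0$.

\section{Practical applications}\label{sect:practice}

In the survey protocol of \citet{BGK}, the counter first receives $n_0$
artificial requests, so that privacy holds however few participants answer
\emph{yes}. Given $\varepsilon>0$ and $\delta\in(0,1)$,
Theorem~\ref{thm:general} shows that it suffices to take
\[
s=\max\left\{5,\left\lceil\tfrac12\ln(4/\delta)\right\rceil\right\},
\qquad
n_0=\left\lceil\frac{2s}{1-e^{-\varepsilon}}\right\rceil .
\]

\paragraph{Example}
For $\varepsilon=1$ and $\delta=0.00033$ we get $s=5$ and $n_0=16$.
Example~2 of \citet{BGK} uses $24$ artificial requests for these parameters.

\section{Proofs}\label{sect:proofs}

Fix integers $s\ge5$ and $n>2s$, and put
\[
h=\lfloor n/2\rfloor,\qquad k=n-h,\qquad D=M_n-M_h .
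\]
Thus $D$ of the last $k$ requests are accepted, and $k-D$ are ignored.

\paragraph{Roadmap of the proof}
We pass from $n$ to $n+1$ by appending an ignored request, which costs little
when $Y_n\le2s/n$. We pass from $n$ to $n-1$ by deleting an ignored request
from the second half of the run, which costs little when $D\le s$. The
$\delta$ phase shows that each of these conditions fails with probability at
most $4e^{-2s}$. The $\varepsilon$ phase makes the two comparisons.

\subsection{The $\delta$ phase}

\begin{lemma}\label{lem:tail}
For all $t\in\NN$ and $x>0$ we have $\PR{Y_t>x}\le4e^{-tx}$.
\end{lemma}

\begin{proof}
We may assume $x<1/2$, as otherwise the event is empty. Let $l\ge1$ be the
largest integer with $2^{-l}>x$, and let $q=1-2^{-l}\le e^{-x}$. The event in
question is $\{M_t\le l\}$.

The counter first reaches $l$ at time $T=G_1+\dots+G_{l-1}$, where the $G_i$
are independent and $G_i$ is geometric on $\NN$ with success probability
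$2^{-i}$. It then stays at $l$ with probability $q$ at each step, so
$\PR{M_t\le l\mid T}=\min\{1,q^{t-T}\}\le q^{t-T}$. For $i<l$,
\[
\EE{q^{-G_i}}=\sum_{g\ge1}2^{-i}(1-2^{-i})^{g-1}q^{-g}
=\frac{2^{-i}}{q-(1-2^{-i})}=\frac{1}{1-2^{i-l}} .
\]
Therefore
\[
\PR{M_t\le l}\le q^t\,\EE{q^{-T}}
=q^t\prod_{j=1}^{l-1}\frac{1}{1-2^{-j}}\le4e^{-tx},
\]
because
$\prod_{j\ge1}(1-2^{-j})\ge\frac12\bigl(1-\sum_{j\ge2}2^{-j}\bigr)=\frac14$.
\end{proof}

\begin{lemma}\label{lem:late}
We have $\PR{D>s}\le4e^{-2s}$.
\end{lemma}

\begin{proof}
Let $r=s+1$, so that $6\le r\le k$. Fix $r$ of the last $k$ requests and
condition on $M_h$. Once the first $i$ of them have been accepted, the counter
is at least $M_h+i$, so the next one is accepted with probability at most
$2^{-i}Y_h$. Hence all $r$ are accepted with probability at most
$2^{-s(s+1)/2}\,Y_h^r$. By Lemma~\ref{lem:tail},
\[
\EE{Y_h^r}=\int_0^\infty rx^{r-1}\,\PR{Y_h>x}\,dx
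\le4\int_0^\infty rx^{r-1}e^{-hx}\,dx=\frac{4\,r!}{h^r}.
\]
A union bound over the $\binom kr$ choices of requests now gives
\[
\PR{D>s}\le4\cdot2^{-s(s+1)/2}\cdot\frac{k(k-1)\cdots(k-r+1)}{h^r}.
\]
The fraction is at most $1$. Indeed, $k\le h+1$, so
$k(k-1)(k-2)\le(h+1)h(h-1)\le h^3$, and each remaining factor is at most $h$.
Finally, $s\ge5$ gives $2^{-s(s+1)/2}\le8^{-s}\le e^{-2s}$.
\end{proof}

\subsection{The $\varepsilon$ phase}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:general}]
The case $m=n$ is trivial.

\emph{Appending a request $(m=n+1)$.} If $M_n\in S$ and request $n+1$ is
ignored, then $M_{n+1}\in S$. Hence
\begin{equation}\label{eq:append}
\PR{M_{n+1}\in S}\ge\EE{(1-Y_n)\ind{M_n\in S}}
\ge\left(1-\frac{2s}{n}\right)\PR{M_n\in S,\ Y_n\le\frac{2s}{n}}.
\end{equation}

\emph{Deleting a request $(m=n-1)$.} Let $P^j(l,S)$ be the probability that
the chain started at $l$ is in $S$ after $j$ steps. For each
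$t\in\{1,\dots,n\}$, the Markov property gives
\begin{align*}
\PR{M_n\in S,\ \text{request $t$ is ignored}}
&=\sum_{l}\PR{M_{t-1}=l}\,(1-2^{-l})\,P^{n-t}(l,S)\\
&\le\sum_{l}\PR{M_{t-1}=l}\,P^{n-t}(l,S)=\PR{M_{n-1}\in S}.
\end{align*}
Average this over the $k$ requests $t=h+1,\dots,n$, of which exactly $k-D$
are ignored. Since $D\le k$ and $k\ge n/2$, we obtain
\begin{equation}\label{eq:delete}
\PR{M_{n-1}\in S}\ge\EE{\left(1-\frac Dk\right)\ind{M_n\in S}}
\ge\left(1-\frac{2s}{n}\right)\PR{M_n\in S,\ D\le s}.
\end{equation}

The last probability in \eqref{eq:append} is at least
$\PR{M_n\in S}-4e^{-2s}$, by Lemma~\ref{lem:tail} with $t=n$ and $x=2s/n$.
So is the last probability in \eqref{eq:delete}, by Lemma~\ref{lem:late}.
Dividing by $1-2s/n>0$ proves Theorem~\ref{thm:general}, and $s=8$ gives
Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusions and Future Work}\label{sect:conclusion}

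The Morris Counter is private for two reasons: it is unlikely to accept the
next request, and it accepts only a few requests in the second half of a run.
Both facts come from a single tail bound.

The comparisons \eqref{eq:append} and \eqref{eq:delete} hold for any
time-homogeneous Markov chain on a countable set, if $Y_n$ is read as the
probability of leaving the current state and $D$ as the number of changes of
state in the last $k$ steps. For other counters of this kind, such as Morris
Counters in other bases, only the $\delta$ phase has to be redone. We have
not tried to optimise the constants, and we leave open the exact trade-off
between $\varepsilon$ and $\delta$.

\end{document}
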